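# A short convergence proof for a nonmonotone trust region method with line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Mo proved that their nonmonotone trust region method with line search satisfies $\liminf\|g_k\|=0$, where $g_k$ is the gradient at the $k$th iterate. They assume a twice continuously differentiable objective with a bounded initial level set, uniformly positive definite model matrices $B_k$, and $\sum 1/M_k=\infty$, where $M_k=1+\max_{i\le k}\|B_i\|$. Their argument passes through seven lemmas. We prove the same theorem, under the same assumptions, from one short lemma with a single Taylor estimate. The lemma shows that every line search ends with a step of length at least a constant times $\|g_k\|/M_k$, whatever the current radius. The proof is direct and also gives $\min_{k\le N}\|g_k\|^2\le C/\sum_{k\le N}1/M_k$.

*Keywords:* Unconstrained optimization; Trust region method; Nonmonotone line search; Global convergence; Unbounded Hessian approximations

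## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. This paper is about the problem

$$\min_{x\in\mathbb R^n} f(x).\tag{1.1}$$

At an iterate $x_k$, a trust region method obtains a trial step $d_k$ from the subproblem

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd,\tag{1.2}$$

where $g_k=\nabla f(x_k)$, $B_k$ is symmetric and $\Delta_k>0$ is the radius. Powell [1] showed that convergence survives when $\|B_k\|$ grows linearly in $k$. The growth condition is now usually written as

$$\sum_{k=1}^\infty\frac1{M_k}=\infty,\qquad M_k=1+\max_{1\le i\le k}\|B_i\|.\tag{1.3}$$

General results of this kind are given by Grapiglia, Yuan and Yuan [2] and, recently, by Rieussec and Bastin [3]. They concern methods that stay at $x_k$ when $d_k$ is rejected. Their proofs combine a lower bound on the radius with a counting lemma of Powell for the rejected iterations.

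Nocedal and Yuan [4] proposed backtracking along a rejected step. In a separate development, Grippo, Lampariello and Lucidi [5] allowed the objective to increase on some iterations, and Zhang and Hager [6] did so by comparing each trial value with an average of past values. Gu and Mo [7] joined the two ideas, using the reference value

$$D_1=f(x_1),\qquad D_{k+1}=\eta D_k+(1-\eta)f(x_{k+1}),\qquad 0<\eta<1.\tag{1.4}$$

Their main result [7, Theorem 3.1] is that $\liminf\|g_k\|=0$ when the initial level set is bounded, the $B_k$ are uniformly positive definite and (1.3) holds. The later analysis of related nonmonotone methods by Ahookhosh and Ghaderi [8] assumes that the $B_k$ are bounded.

The difficult part of [7] is the lower bound on the radius. There it is shown first that $\min\{\Delta_k,\epsilon/M_k\}\to0$ if the gradient norms stay above $\epsilon$. Unit and shortened line search steps are then estimated separately, each with its own argument by contradiction. A last lemma distinguishes finitely many from infinitely many rejections.

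Two observations make all of this unnecessary.

1. A failure of the ratio test is a failure of an Armijo inequality at steplength one. A single Taylor estimate therefore covers every rejected trial point.
2. Uniform positive definiteness bounds the cosine of the angle between $d_k$ and $-g_k$ below by a constant times $1/M_k$, independently of $\Delta_k$.

Together they show that each rejection resets the radius to at least a constant times $\|g_k\|/M_k$. Since accepted steps never reduce the radius, the theorem follows from a telescoping sum. We know of no shorter proof.

The individual tools are not new. The lower bound on a backtracking steplength is the classical one for Armijo's rule [9], as used in [6]. The treatment of $D_k$ follows [6,7], and the final summation follows [7]. Requiring the trial step to be a good descent direction is due to Nocedal and Yuan [4]. Radius bounds of the form (3.8) below are standard; see [3]. Our contribution is the short route to that bound for this algorithm.

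Section 2 states the algorithm. Section 3 proves global convergence and, for completeness, the superlinear convergence theorem of [7]. Section 4 closes with some remarks.

## 2. Algorithm

We write $f_k=f(x_k)$ and use the Euclidean norm and the induced matrix norm. For the trial step $d_k$, put

$$p_k=\phi_k(0)-\phi_k(d_k),\qquad q_k=-g_k^Td_k.$$

For a fixed $\tau\in(0,1)$, the step must satisfy $\|d_k\|\le\Delta_k$ and

$$p_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\},\tag{2.1}$$

$$q_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}.\tag{2.2}$$

Its quality is measured by

$$\rho_k=\frac{D_k-f(x_k+d_k)}{p_k}.\tag{2.3}$$

**Algorithm 1** (Gu and Mo [7]).

*Step 1.* Take $x_1$, $\Delta_1>0$, a symmetric positive definite $B_1$, and constants $0<c_1<1<c_2$, $\ \mu,\lambda,\eta\in(0,1)$, $\ \delta\in(0,1/2)$, $\ \epsilon\ge0$. Let $k=1$.

*Step 2.* Stop if $g_k=0$ or $\|g_k\|<\epsilon$.

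*Step 3.* Find $d_k$ with $\|d_k\|\le\Delta_k$ satisfying (2.1) and (2.2).

*Step 4.* Evaluate $D_k$ and $\rho_k$ from (1.4) and (2.3).

*Step 5.* If $\rho_k<\mu$, let $\alpha_k$ be the first of $t=1,\lambda,\lambda^2,\dots$ for which

$$D_k-f(x_k+td_k)\ge\delta tq_k.\tag{2.4}$$

Put $x_{k+1}=x_k+\alpha_kd_k$ and choose $\Delta_{k+1}$ between $\alpha_k\|d_k\|$ and $c_1\Delta_k$.

*Step 6.* If $\rho_k\ge\mu$, put $\alpha_k=1$ and $x_{k+1}=x_k+d_k$. Keep $\Delta_{k+1}=\Delta_k$ if $\|d_k\|<\Delta_k$, and otherwise choose $\Delta_{k+1}\in[\Delta_k,c_2\Delta_k]$.

*Step 7.* Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 2.

**Remark 2.1.** In [7] the tolerance is $\epsilon=10^{-6}$, and Step 5 asks for $\Delta_{k+1}\in[\alpha_k\|d_k\|,c_1\Delta_k]$. This interval can be empty, so we allow its endpoints in either order. Since $\alpha_k\|d_k\|\le\Delta_k$, in both cases

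$$\Delta_{k+1}\ge c_1\alpha_k\|d_k\|\qquad\text{if }\rho_k<\mu.\tag{2.5}$$

## 3. Global convergence

The assumptions are those of [7].

**Assumption A.** The level set $L=\{x: f(x)\le f_1\}$ is bounded.

**Assumption B.** For some $m>0$, we have $d^TB_kd\ge m\|d\|^2$ for all $d\in\mathbb R^n$ and all $k$.

Under Assumption A, $L$ is compact. Let $G=\max_L\|\nabla f\|$, and fix $M\ge m$ that bounds $\|\nabla^2f\|$ at all points within distance $2G/m$ of $L$. Put

$$I=\{k:\rho_k\ge\mu\},\qquad J=\{k:\rho_k<\mu\},\qquad \theta=\max\{\mu,\delta\},\qquad \sigma=\frac{(1-\theta)\lambda m}{M}<1.$$

Because $q_k=p_k+\frac12d_k^TB_kd_k$, condition (2.1) and Assumption B give

$$q_k\ge p_k>0,\qquad \tfrac m2\|d_k\|^2\le q_k,\qquad\text{and hence}\qquad \tfrac m2\|d_k\|\le\|g_k\|.\tag{3.1}$$

Both acceptance tests therefore force $f_{k+1}\le D_k$. As $D_{k+1}$ lies between $f_{k+1}$ and $D_k$, every iterate satisfies

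$$f_k\le D_k\le f_1.\tag{3.2}$$

The following lemma contains the only estimate of $f$ that the global theorem needs.

**Lemma 3.1.** *Let Assumptions A and B hold, and let $k\in J$. Then the line search in Step 5 terminates, and*

$$\alpha_k\ge\sigma,\qquad \alpha_k\|d_k\|\ge\sigma\tau\,\frac{\|g_k\|}{M_k}.\tag{3.3}$$

**Proof.** By (3.1) and (3.2), $x_k\in L$ and $\|d_k\|\le2G/m$. Taylor's theorem and $f_k\le D_k$ thus give

$$D_k-f(x_k+td_k)\ge tq_k-\tfrac M2t^2\|d_k\|^2\qquad(0<t\le1).\tag{3.4}$$

Suppose that a steplength $t$ is rejected, either by the ratio test (with $t=1$) or by (2.4). Since $\mu p_k\le\theta q_k$ and $\delta\le\theta$, the left side of (3.4) is less than $\theta tq_k$. Hence $t>2(1-\theta)q_k/(M\|d_k\|^2)$, and so the line search terminates. The ratio test did reject $t=1$, and $\alpha_k$ is at least $\lambda$ times the last rejected steplength. Therefore

$$\alpha_k\ge\sigma\,\frac{2q_k}{m\|d_k\|^2}.\tag{3.5}$$

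By (3.1), this gives $\alpha_k\ge\sigma$.

Next, $\|d_k\|\le\Delta_k$, $\ m\le\|B_k\|\le M_k$ and (3.1) show that both entries of the minimum in (2.1) are at least $m\|d_k\|/(2M_k)$. So

$$q_k\ge p_k\ge\frac{\tau m\|g_k\|\|d_k\|}{2M_k}.$$

Inserting this in (3.5) gives the second inequality of (3.3). □

We can now prove the theorem of Gu and Mo, together with a rate.

**Theorem 3.1.** *Let Assumptions A and B hold. There is a constant $C$, independent of $N$, such that*

$$\min_{1\le k\le N}\|g_k\|^2\le C\Big/\sum_{k=1}^N\frac1{M_k}\tag{3.6}$$

*whenever Algorithm 1 completes $N$ iterations. If the algorithm generates an infinite sequence and (1.3) holds, then*

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{3.7}$$

**Proof.** Put $\gamma=\min_{k\le N}\|g_k\|$ and $\beta=\min\{c_1\sigma\tau,\ \Delta_1/\|g_1\|\}<1$. Then

$$\Delta_k\ge\beta\gamma/M_k\qquad(1\le k\le N).\tag{3.8}$$

Indeed, this holds for $k=1$ because $M_1\ge1$. It passes from $k$ to $k+1$ because $M_{k+1}\ge M_k$, and because $\Delta_{k+1}\ge\Delta_k$ for $k\in I$, while $\Delta_{k+1}\ge\beta\gamma/M_k$ for $k\in J$ by (2.5) and (3.3).

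From (2.1) and (3.8) we get $p_k\ge\tau\beta\gamma^2/M_k$. The difference $D_k-f_{k+1}$ is at least $\mu p_k$ for $k\in I$, and at least $\delta\alpha_kq_k\ge\delta\sigma p_k$ for $k\in J$. With $c=(1-\eta)\tau\beta\min\{\mu,\delta\sigma\}$, it follows that

$$D_k-D_{k+1}=(1-\eta)(D_k-f_{k+1})\ge c\,\gamma^2/M_k.$$

Sum over $k\le N$ and use $D_{N+1}\ge f_{N+1}\ge\min_Lf$. This gives (3.6) with $C=(f_1-\min_Lf)/c$. Under (1.3) the right side of (3.6) tends to zero. No $g_k$ vanishes in an infinite run, so (3.7) follows. □

**Remark 3.1.** The proof bounds the radius *after* a rejection. The argument in [7] bounds the radius before a rejection, and its display (3.34) then uses $\Delta_k\le\Delta_{k+1}$ at an index $k\in J$, where Step 5 reduces the radius. That step is avoided here. We also bound $\nabla^2f$ on a neighbourhood of $L$, because rejected trial points need not lie in $L$.

The local result [7, Theorem 3.2] also follows from Lemma 3.1. The argument is the usual one of Dennis and Moré [10], and we include it only to make the analysis complete.

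**Theorem 3.2.** *Let Assumptions A and B hold. Suppose that Algorithm 1 generates an infinite sequence $x_k\to x_*$, that $H=\nabla^2f(x_*)$ is positive definite, that $d_k=-B_k^{-1}g_k$, and that $\|(B_k-H)d_k\|=o(\|d_k\|)$. Then $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

**Proof.** Since $\alpha_k\ge\sigma$ for all $k$ and $x_k$ converges, $d_k\to0$. The hypotheses give

$$g_k=-Hd_k+o(\|d_k\|).\tag{3.9}$$

Thus $\nabla f(x_*)=0$ and $q_k=d_k^THd_k+o(\|d_k\|^2)$. By (3.2) and Taylor's theorem,

$$D_k-f(x_k+d_k)-\delta q_k\ge\left(\tfrac12-\delta\right)d_k^THd_k+o(\|d_k\|^2),$$

which is positive for large $k$. Eventually, then, $x_{k+1}=x_k+d_k$ in both Step 5 and Step 6.

Put $e_k=x_k-x_*$. Comparing (3.9) with $g_k=He_k+o(\|e_k\|)$ gives

$$He_{k+1}=He_k+Hd_k=o(\|e_k\|+\|d_k\|).$$

As $H$ is invertible and $\|d_k\|\le\|e_k\|+\|e_{k+1}\|$, we conclude that $\|e_{k+1}\|=o(\|e_k\|)$. □

## 4. Concluding remarks

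The global theorem of [7] rests on the single steplength bound (3.5). Read as a bound on $\alpha_k$, it makes every iteration reduce $D_k$ by a fixed fraction of the predicted reduction. Read as a bound on $\alpha_k\|d_k\|$, it keeps the radius from collapsing.

The proof uses neither (2.2) nor the upper limits on $\Delta_{k+1}$. It remains valid when $\eta$ in (1.4) is replaced by any $\eta_k\in[0,\eta]$, which includes the monotone method. If Assumptions A and B hold and the $B_k$ are bounded, (3.6) shows that a tolerance $\epsilon>0$ is met in $O(\epsilon^{-2})$ iterations. Assumption B is used throughout, so the argument does not replace the analyses in [1–3], which allow indefinite models.
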